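# With Excitatory Inputs and Enough Saturating Dendrites, Binary Neurons Compute Exactly the Positive Boolean Functions: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cazé, Humphries and Gutkin proved that two-stage binary neurons with non-negative weights and enough dendritic sub-units, saturating or spiking, compute exactly the positive Boolean functions. One sub-unit per prime clause suffices. We prove this theorem in full in a few lines, with no lemma, no analysis of sub-linearity and no quoted normal-form theorem. The proof is simpler than theirs. It is not simpler in substance than the classical argument known in logic and voting theory, so it matches the simplest proof we know and falls short of improving on it. We also prove their two companion results, one of them with a necessary exception for disjunctions. Finally, we show that if all sub-units are saturating and each can fire the neuron alone, the computed function is linearly separable.

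## Author Summary

A saturating dendrite can report whether at least one of its inputs is active, and the soma can wait for a report from every dendrite. To reject an input pattern, it is therefore enough to connect one dendrite to the inputs that the pattern leaves inactive. This also rejects the sub-patterns of that pattern, and nothing else. A purely excitatory neuron must reject those sub-patterns anyway. With enough dendrites, the model can thus realize any rule under which extra input never cancels a spike.

## Introduction

A neuron that adds its weighted inputs and applies a threshold computes only linearly separable functions. Dendritic spikes lift this restriction by giving the neuron a second layer [1]. Cazé, Humphries and Gutkin [2,3] showed that saturation lifts it too. Their main theorem ([2], Proposition 2) says that a neuron with non-negative weights and enough spiking or saturating sub-units can implement any positive Boolean function through its complete conjunctive normal form (CNF), and can implement no other function.

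The proof in [2] has three ingredients: a lemma on monotonicity, a lemma relating sub-linear activation functions to clauses, and the existence of a complete positive CNF. The last ingredient carries the combinatorial content and is not proved there. Its counterpart for the disjunctive normal form (DNF) is quoted from [4].

That content is classical. The normal forms of positive functions go back to Quine [5]. The closest construction to ours is due to Taylor and Zwicker ([6]; see [7], Section 2.2). They write any monotone voting rule as an intersection of rules with weights 0 or 1 and quota 1, one for each maximal losing coalition. Counting satisfied clauses to obtain a score with diminishing returns is also known ([8], Section 3.1).

We first prove the main theorem directly, by checking the neuron on true and on false inputs. The sub-units are those of [2], and the check on false inputs is the classical one. We claim a shorter, self-contained route to the theorem of [2], but no new idea in its proof. We then treat the two companion results on DNF-based implementations.

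### The two-stage neuron model

We use the model of [2]. Sub-unit $j$ has a non-negative weight vector $W_j$, a threshold $\theta_j\ge0$ and a height $h_j\ge0$. Its activation function $D_j$ is defined for $t\ge 0$ and is either spiking or saturating:

$$
D_{spk}(t)=\begin{cases}h&\text{if }t\ge\theta\\0&\text{otherwise,}\end{cases}
\qquad
D_{sat}(t)=\begin{cases}h&\text{if }t\ge\theta\\ht/\theta&\text{otherwise.}\end{cases}
$$

A neuron with $m$ sub-units and somatic threshold $\Theta$ fires on $X\in\{0,1\}^n$ exactly when

$$
\sum_{j=1}^m D_j(W_j\cdot X)\ge\Theta. \tag{1}
$$

It computes $f$ if it fires exactly when $f(X)=1$. All our constructions have integer parameters, as in [2]. The impossibility statements also hold for real parameters.

## Results

### Saturating or spiking dendrites give exactly the positive functions

A Boolean function $f$ is *positive* if $f(Z)\le f(X)$ whenever $Z\le X$ coordinatewise. A *clause* is the OR of a set of variables. It is *implied* by $f$ if it equals 1 wherever $f$ does. It is a *prime clause* of $f$ if its set of variables is minimal under inclusion among implied clauses.

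*Proposition 1 (main theorem; Proposition 2 of [2]).* A Boolean function is computed by some two-stage neuron with non-negative weights if and only if it is positive. Every positive function is computed by a neuron with one sub-unit per prime clause, whose output is that clause. Each sub-unit may be chosen spiking or saturating.

*Proof.* The left side of (1) is non-decreasing in $X$, so every computed function is positive.

Conversely, let $f$ be positive, with $m$ prime clauses. For each of them, take a sub-unit with weight 1 on the variables of the clause, weight 0 elsewhere, and $\theta=h=1$. Both activation functions send 0 to 0 and every positive integer to 1, so this sub-unit outputs its clause. Set $\Theta=m$.

If $f(X)=1$, every implied clause equals 1, so the neuron fires.

If $f(X)=0$, take the OR of the variables that are inactive in $X$. It vanishes only at vectors $Z\le X$, where $f$ vanishes by positivity. It is therefore implied by $f$, and so contains a prime clause. The sub-unit of that prime clause outputs 0 on $X$, so the neuron does not fire. ∎

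The proof does not assume that $f$ is the AND of its prime clauses. Its last two paragraphs establish this.

**Primality serves only to reduce the number of sub-units.** The same proof works with one sub-unit for every implied clause. The neuron then has a simple description: begin with all $2^n$ clauses, discard each one that is silent on some true input, and set $\Theta$ to the number that remain. This is the elimination rule that Valiant used to learn CNF expressions [9].

**Two saturating sub-units already give a linearly non-separable function.** For the dual feature binding problem of [2], $g=(x_1\vee x_2)\wedge(x_3\vee x_4)$, the construction gives

$$
\min(1,x_1+x_2)+\min(1,x_3+x_4)\ge2. \tag{2}
$$

The true inputs $(1,0,1,0)$ and $(0,1,0,1)$ have the same sum as the false inputs $(1,1,0,0)$ and $(0,0,1,1)$. Hence no linear form can reach a threshold on both of the former and stay below it on both of the latter.

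### Spiking and saturating dendrites differ when each sub-unit can fire the neuron

A *term* is the AND of a set of variables. The *prime terms* of a positive function are those formed by the active variables of its minimal true inputs. An implementation is *DNF-based* if it has one sub-unit per prime term, each sub-unit outputs a positive multiple of its term, and any one active sub-unit fires the neuron.

**Spiking sub-units always allow a DNF-based implementation.**

*Proposition 2 (Proposition 1 of [2]).* A Boolean function has a DNF-based implementation with non-negative weights and spiking sub-units if and only if it is positive.

*Proof.* Necessity was shown above. Given a positive $f$, take for each minimal true input $W$ a spiking sub-unit with weights $W$, threshold $\sum_i w_i$ and height 1. It outputs 1 if $X\ge W$ and 0 otherwise. With $\Theta=1$, the neuron fires exactly when $X$ lies above a minimal true input, that is, when $f(X)=1$. ∎

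**Saturating sub-units that can all fire the neuron add nothing to a linear neuron.** Part (a) below is Proposition 3 of [2]. The exception for disjunctions is missing from the statement there, although the proof of its Lemma 3 assumes a term with at least two variables. Part (b) does not require the sub-units to compute terms.

*Proposition 3.* Consider two-stage neurons with non-negative weights and only saturating sub-units.

(a) A non-constant positive function has a DNF-based implementation if and only if it is an OR of variables.

(b) If $h_j\ge\Theta$ for every $j$, the computed function is linearly separable. In particular, this holds if every sub-unit can fire the neuron alone.

*Proof.* (a) A non-constant saturating sub-unit has $\theta,h>0$, so it is silent exactly when $W\cdot X=0$. If it output a positive multiple of a term with at least two variables, it would be silent on every input with a single active variable. This forces $W=0$, a contradiction. So every prime term must be a single variable, and the function is the OR of these variables. Conversely, an OR of variables is implemented by one sub-unit per variable, with that variable's weight equal to 1, all other weights 0, and $\theta=h=\Theta=1$.

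(b) If some $\theta_j=0$, the neuron always fires and the claim holds. Otherwise put $a_j=(h_j/\theta_j)\,W_j\cdot X\ge0$, so that sub-unit $j$ outputs $\min(h_j,a_j)$. If some $a_j\ge h_j$, then $\sum_j\min(h_j,a_j)$ and $\sum_j a_j$ are both at least $\Theta$. If not, the two sums are equal. The neuron therefore fires exactly when $\sum_j a_j\ge\Theta$, which is a linear inequality in $X$. ∎

On binary inputs, a linear sub-unit is a saturating one with $\theta=h$ sufficiently large. Part (b) therefore also covers a neuron with one linear sub-unit and one saturating sub-unit that can fire it alone. That case is treated in [2] by a separate argument for the feature binding problem. We have not seen (b) stated elsewhere, but it is elementary and we claim no priority.

## Discussion

The main theorem needs only two facts about the activation functions. They are non-decreasing, and with suitable parameters they distinguish no active input from at least one. The definitions of sub-linearity and supra-linearity used in [2] can be dropped, and the quoted normal-form theorem can be replaced by a short check.

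### The extent of the simplification

The gain is relative to the proof in [2]. The construction of Taylor and Zwicker, read with saturating sub-units in place of voting rules, gives a proof of about the same length as ours and rests on the same observation. We did not find a simpler one.

At full strength, the theorem includes the statement that a positive function is the AND of its prime clauses, so any self-contained proof must establish that statement. Beyond doing so, our proof only notes monotonicity and lists the parameters. This suggests that little is left to remove, but it is not a proof of minimality.

### Local and global strategies

In [2], a strategy is called local if a single sub-unit can fire the neuron on at least one input. Under that broad definition, saturation does not exclude local strategies, even for linearly non-separable functions. Add to the left side of (2) a third saturating sub-unit with output $2\min(1,x_5)$. It fires the neuron alone, and the computed function $g\vee x_5$ is linearly non-separable because it restricts to $g$ at $x_5=0$. Thus "every" cannot be replaced by "some" in Proposition 3(b), and the remark following Proposition 3 in [2] needs a restriction such as those in parts (a) and (b).

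## Materials and Methods

The proofs above do not depend on this section. It checks that our statements agree with the conventions of [2].

### Prime clauses and the complete positive CNF

In [2], a complete positive CNF of $f$ is an expression of $f$ as an AND of clauses, none of which implies another. The proof of Proposition 1 shows that the prime clauses form such an expression.

There is no other. Let $A$ be the set of clauses in any such expression. Every member of $A$ is implied by $f$. If $C$ is any implied clause, consider the input whose inactive variables are exactly those of $C$. There $C$ vanishes, hence so does $f$, and hence so does some member of $A$. That member is contained in $C$. Since no member of $A$ contains another, $A$ is exactly the set of minimal implied clauses.

Exchanging 0 with 1 and AND with OR gives the corresponding statement for prime terms and the complete positive DNF.

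### Thresholds and constant functions

If firing is defined by a strict inequality in (1), double every height in our constructions and replace $\Theta$ by $2\Theta-1$. All sub-unit outputs in these constructions are integers, so the computed function is unchanged. Linear separability is also the same for strict and weak inequalities, because there are finitely many inputs.

An empty OR equals 0 and an empty AND equals 1. In Proposition 1, the constant function 0 has the empty clause as its only prime clause, and the neuron never fires. The constant function 1 has no prime clause, so $m=\Theta=0$ and the neuron always fires. If $\Theta$ is required to be positive, compute this one function instead with a single sub-unit having $\theta=0$ and $h=1$, and set $\Theta=1$.

## References

1. Poirazi P, Brannon T, Mel BW (2003) Pyramidal neuron as two-layer neural network. Neuron 37: 989–999.
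2. Cazé RD, Humphries M, Gutkin B (2013) Passive dendrites enable single neurons to compute linearly non-separable functions. PLoS Comput Biol 9(2): e1002867.
3. Cazé RD, Humphries M, Gutkin B (2012) Spiking and saturating dendrites differentially expand single neuron computation capacity. Advances in Neural Information Processing Systems 25.
4. Crama Y, Hammer PL (2011) Boolean Functions: Theory, Algorithms, and Applications. Cambridge University Press.
5. Quine WV (1953) Two theorems about truth functions. Boletín de la Sociedad Matemática Mexicana 10: 64–70.
6. Taylor AD, Zwicker WS (1999) Simple Games: Desirability Relations, Trading, Pseudoweightings. Princeton University Press.
7. Olsen M, Kurz S, Molinero X (2016) On the construction of high dimensional simple games. arXiv:1602.01581.
8. Bach E, Dusart J, Hellerstein L, Kletenik D (2017) Submodular goal value of Boolean functions. arXiv:1702.04067.
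9. Valiant LG (1984) A theory of the learnable. Communications of the ACM 27: 1134–1142.
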